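# A SHORT CONVERGENCE PROOF FOR PROXSGD UNDER REGULARIZATION AND CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the convergence theorem of Yang et al. (2020) for ProxSGD: with probability 1, the momentum tracks the true gradient and all limit points of the weights are stationary. We derive both claims from one Lyapunov inequality and a three-line lemma on sequences, applied once for each claim. The proof needs no martingale convergence theorem, no continuity of the proximal map and no crossing argument. It covers time-varying, gradient-dependent gains, which the original proof replaces by a constant. We make explicit an upper bound on the gains that the original statement leaves implicit, and we show that it cannot be dropped.

## 1 INTRODUCTION

This paper concerns the problem

$$\underset{x\in\mathbb X}{\text{minimize}}\quad U(x)\triangleq f(x)+r(x),\tag{1}$$

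with a smooth, possibly nonconvex loss $f$, a convex, possibly nonsmooth regularizer $r$, and a compact convex set $\mathbb X\subseteq\mathbb R^n$. Yang et al. (2020) introduced ProxSGD to solve (1) from minibatch gradients. Their Theorem 1 asserts that, with probability (w.p.) 1, the error of the averaged gradient vanishes and the weights accumulate only at stationary points.

Their proof quotes Lemma 1 of Ruszczyński (1980) for the first assertion and follows Yang et al. (2016) for the second. It shows that the solution of the proximal subproblem is asymptotically Lipschitz in the weights, and then rules out repeated crossings of the update direction's norm between two levels.

Crossing arguments are the usual way to pass from "lim inf" to "lim" in this area, see Bertsekas & Tsitsiklis (2000). They have been shortened and packaged by Alber et al. (1998), Orabona (2020), Li & Milzarek (2022) and Pischke (2026). These results require a stationarity measure that varies slowly along the iterates, and their stochastic versions rely on the almost sure convergence of a random series. For ProxSGD the first requirement takes extra work, because the metric of the subproblem may jump at every iteration.

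In this paper, we avoid that passage for the update direction altogether. It is enough to show that each late iterate lies close to *some later iterate* whose direction is small. Every limit point is then also a limit of such iterates, and the optimality condition of the subproblem shows that it is stationary. The same observation, applied to the gradient error, proves the first assertion.

Two ingredients have earlier sources. The Lyapunov function, objective plus squared gradient error, is that of Gao et al. (2024) up to an index shift and a constant. They use it to obtain rates in expectation, and Ghadimi et al. (2020) give a related analysis. Bounding the path length up to the first small residual comes from trust-region theory (Conn et al., 2000, Theorem 6.4.6), and our square-root threshold is familiar from the variational principle of Ekeland (1974). Our contribution is to state this bound without any continuity hypothesis, and to show that it then replaces the rest of the convergence analysis. None of these works is invoked in the proof.

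## 2 THE PROXSGD ALGORITHM AND ITS CONVERGENCE

This section recalls the algorithm, derives its descent inequality and states the theorem.

**Background and setup.** We work under the following assumptions, which include the finite-sum setting of Yang et al. (2020).

- $f$ is continuously differentiable, and $\nabla f$ is Lipschitz on $\mathbb X$ with constant $L>0$.
- $r$ is proper, convex and lower semicontinuous.
- $\mathbb X$ is compact and convex, and (1) is feasible, that is, $r$ is finite somewhere on $\mathbb X$.

In particular, $f$ and $r$ are bounded below on $\mathbb X$. A point $x^\star\in\mathbb X$ is *stationary* if

$$r(x^\star)\le r(y)+(y-x^\star)^T\nabla f(x^\star)\qquad\forall y\in\mathbb X.\tag{2}$$

**The algorithm.** The inputs are $x(0)\in\mathbb X$, $v(-1)=0$ and deterministic stepsizes $\rho(t),\epsilon(t)\in(0,1]$. At iteration $t$, ProxSGD draws a gradient estimate $g(t)$ and computes

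$$v(t)=(1-\rho(t))v(t-1)+\rho(t)g(t),\tag{3}$$

$$\widehat x(t)=\underset{y\in\mathbb X}{\operatorname{argmin}}\Big\{(y-x(t))^Tv(t)+\tfrac12(y-x(t))^TD(t)(y-x(t))+r(y)\Big\},\tag{4}$$

$$x(t+1)=x(t)+\epsilon(t)d(t),\qquad d(t)\triangleq\widehat x(t)-x(t).\tag{5}$$

Here $D(t)=\operatorname{diag}(\tau(t))$. The quadratic gains $\tau_j(t)$ may depend on the past and on $g(t)$, subject to

$$0<a\le\tau_j(t)\le b<\infty\tag{6}$$

for constants $a$ and $b$. We write $\mathcal F(t)$ for the history just before $g(t)$ is drawn. It determines $x(t)$ and $v(t-1)$.

**Approximation subproblem.** The optimality condition of (4) is

$$r(\widehat x(t))\le r(y)+(y-\widehat x(t))^T\big(v(t)+D(t)d(t)\big)\qquad\forall y\in\mathbb X.\tag{7}$$

To obtain it, compare $\widehat x(t)$ with $\widehat x(t)+s(y-\widehat x(t))$, use the convexity of $r$, divide by $s$ and let $s\downarrow0$.

Within one iteration we drop the argument $t$ and mark iteration $t+1$ by a superscript $+$. Let $e\triangleq v-\nabla f(x)$ and suppose $r(x)<\infty$. Then

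$$\begin{aligned}U(x^+)&\le U(x)+\epsilon\big(d^T\nabla f(x)+r(\widehat x)-r(x)\big)+\tfrac L2\epsilon^2\|d\|^2\\&\le U(x)-a\epsilon\|d\|^2+\epsilon\|e\|\|d\|+\tfrac L2\epsilon^2\|d\|^2.\end{aligned}\tag{8}$$

The first line uses the Lipschitz continuity of $\nabla f$ and the convexity of $r$. The second uses (7) at $y=x$.

**Momentum and algorithm convergence.** We can now state the result.

**Theorem 1** (Yang et al., 2020)**.** *In the setting above, suppose that for some constant $C$,*

$$\mathbb E[g(t)\mid\mathcal F(t)]=\nabla f(x(t)),\qquad\mathbb E\big[\|g(t)\|^2\mid\mathcal F(t)\big]\le C,\tag{9}$$

*and that*

$$\sum_t\rho(t)=\sum_t\epsilon(t)=\infty,\qquad\sum_t\rho(t)^2<\infty,\qquad\sum_t\epsilon(t)^2<\infty,\qquad\frac{\epsilon(t)}{\rho(t)}\to0.\tag{10}$$

*Then, w.p.1, $\|v(t)-\nabla f(x(t))\|\to0$ and all limit points of $\{x(t)\}$ are stationary for (1).*

The proof is in Appendix A. It adds the squared gradient error to (8), sums over $t$, and applies Lemma 1 twice. Three comments on the hypotheses follow.

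First, Yang et al. (2020) state only the lower bound in (6), while their proof treats the case $a=b$. Without any restriction from above, the stationarity claim is false. Take $f(x)=x$, $r=0$, $\mathbb X=[-3,3]$, $x(0)=0$, $g(t)=1$, and

$$\rho(t)=(t+1)^{-2/3},\qquad\epsilon(t)=(t+1)^{-1},\qquad\tau(t)=\sqrt{t+1}.$$

Conditions (9) and (10) hold. Since $0\le v(t)\le1$, we have $|d(t)|\le1/\tau(t)$, so the path has length at most $\sum_t(t+1)^{-3/2}<3$. It therefore converges to an interior point, whereas the only stationary point is $-3$. The ADAM gain used in their experiments does satisfy (6), because minibatch gradients of a smooth finite sum are bounded on $\mathbb X$.

Second, the history in their moment condition includes the current minibatch. That version implies the bound in (9) by the tower property, so either reading is covered.

Third, our proof uses the last condition in (10) only through $\limsup_t\epsilon(t)/\rho(t)<a/(3L)$. The theorem thus also holds for a small constant stepsize ratio.

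## 3 COMPARISON WITH EARLIER PROOFS

We know of no other published proof of Theorem 1 itself. Table 1 therefore compares our argument with the original and with the shortest route we can assemble from later work. That route adapts the Lyapunov inequality of Gao et al. (2024) and feeds it into a result such as Theorem 2.1 of Li & Milzarek (2022).

| Task | Yang et al. (2020) | Assembled from later work | This paper |
|---|---|---|---|
| Control the total descent | convergence of $U(x(t))$, invoked without proof | Lyapunov inequality | Lyapunov inequality |
| Track the gradient | Ruszczyński's lemma | supermartingale convergence | Lemma 1 |
| Show that the residual varies slowly | asymptotic Lipschitz lemma | Lipschitz bound for a fixed-metric residual | not needed |
| Handle varying gains | replaced by a constant | comparison of residuals in different metrics | no extra step |
| Reach all limit points | two contradiction arguments | crossing lemma | Lemma 1 |

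Table 1: Ingredients of three routes to Theorem 1.

## 4 CONCLUDING REMARKS

Both conclusions of the ProxSGD theorem follow from a single finite expected sum, by following the iterates until a residual first becomes small. The only probabilistic tools are conditioning and the fact that a nonnegative series with finite mean converges w.p.1. Since subproblems at different iterations are never compared, the gains may vary freely within their bounds.

## A APPENDIX: PROOF OF THEOREM 1

We begin with the deterministic lemma. The number $q(t)$ in it need not be a function of $z(t)$.

**Lemma 1.** *Let $z(t)\in\mathbb R^n$ and $q(t)\ge0$ satisfy $\liminf_tq(t)=0$ and $\sum_tq(t)\|z(t+1)-z(t)\|<\infty$. Then each $t$ can be assigned an index $t'\ge t$ so that $q(t')\to0$ and $z(t')-z(t)\to0$ as $t\to\infty$.*

*Proof.* Choose positive numbers $\delta(t)\to0$ with $\delta(t)^2\ge\sum_{s\ge t}q(s)\|z(s+1)-z(s)\|$. Let $t'$ be the first index from $t$ onward with $q(t')\le\delta(t)$. Then

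$$\|z(t')-z(t)\|\le\sum_{t\le s<t'}\frac{q(s)}{\delta(t)}\|z(s+1)-z(s)\|\le\delta(t).\qquad\square$$

*Proof of Theorem 1.* Assume first that $r(x(0))<\infty$, so that every $r(x(t))$ is finite by convexity. Define the noise and the gradient error before averaging by

$$\xi(t)\triangleq g(t)-\nabla f(x(t)),\qquad u(t)\triangleq v(t-1)-\nabla f(x(t)).$$

Given $\mathcal F(t)$, the vector $u(t)$ is fixed, while $\xi(t)$ has mean zero and second moment at most $C$. By (3) and (5),

$$e=(1-\rho)u+\rho\xi,\qquad\|u^+-e\|\le L\epsilon\|d\|.\tag{11}$$

**Step 1: a finite expected sum.** Let $W\triangleq U(x)+\frac1{2L}\|u\|^2$. Add $\frac1{2L}\|u^+\|^2\le\frac1{2L}(\|e\|+L\epsilon\|d\|)^2$ to (8):

$$\begin{aligned}W^+&\le U(x)+\tfrac1{2L}\|e\|^2+2\epsilon\|e\|\|d\|+L\epsilon^2\|d\|^2-a\epsilon\|d\|^2\\&\le U(x)+\tfrac{1+\rho}{2L}\|e\|^2-\Big(a-\tfrac{3L\epsilon}{\rho}\Big)\epsilon\|d\|^2.\end{aligned}$$

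The second line uses $2\epsilon\|e\|\|d\|\le\frac{\rho}{2L}\|e\|^2+\frac{2L\epsilon^2}{\rho}\|d\|^2$ and $\rho\le1$. By (11), $\mathbb E\|e\|^2\le(1-\rho)^2\mathbb E\|u\|^2+C\rho^2$. Since $(1+\rho)(1-\rho)^2\le1-\rho$, we obtain

$$\mathbb EW^+\le\mathbb EW-\frac{\rho}{2L}\mathbb E\|u\|^2-\Big(a-\frac{3L\epsilon}{\rho}\Big)\epsilon\,\mathbb E\|d\|^2+\frac CL\rho^2.\tag{12}$$

All these expectations are finite by induction, because $U$ is bounded below and $d$ is bounded. The bracket eventually exceeds $a/2$, the last term is summable, and $W$ is bounded below. Summing (12) gives

$$\mathbb E\sum_t\Big(\rho(t)\|u(t)\|^2+\epsilon(t)\|d(t)\|^2\Big)<\infty.\tag{13}$$

The series is thus finite w.p.1. As $\sum_t\rho(t)=\sum_t\epsilon(t)=\infty$, it follows that $\liminf_t\|u(t)\|=\liminf_t\|d(t)\|=0$ w.p.1.

**Step 2: the momentum.** Take $z=u$ and $q=\min(1,\|u\|^2)$. By (11), $\|u^+-u\|\le\rho\|u\|+\rho\|\xi\|+L\epsilon\|d\|$. Using $q\le\|u\|$ and $q\le\|u\|^2$, and conditioning on $\mathcal F(t)$ in the noise term, we get

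$$\mathbb E\big[q\,\|u^+-u\|\big]\le(1+\sqrt C)\,\rho\,\mathbb E\|u\|^2+L\epsilon\,\mathbb E\big[\|u\|^2+\|d\|^2\big].$$

This is summable by (13), since $\epsilon/\rho$ is bounded. So Lemma 1 applies w.p.1 and gives $u(t')\to0$ and $u(t')-u(t)\to0$. Hence $u(t)\to0$, and

$$\|v(t)-\nabla f(x(t))\|\le\|u(t+1)\|+L\epsilon(t)\|d(t)\|\to0.$$

**Step 3: the limit points.** Fix a realization on which the conclusions of Steps 1 and 2 hold. Take $z=x$ and $q=\|d\|$, for which $q\|x^+-x\|=\epsilon\|d\|^2$ is summable. Lemma 1 gives new indices $t'\ge t$ with $d(t')\to0$ and $x(t')-x(t)\to0$.

Suppose $x(t)\to x^\star$ along a subsequence. Along the same subsequence, $x(t')\to x^\star$ and $\widehat x(t')\to x^\star$. By Step 2 and (6), also $v(t')+D(t')d(t')\to\nabla f(x^\star)$. Lower semicontinuity and (7) at iteration $t'$ now yield

$$r(x^\star)\le\liminf r(\widehat x(t'))\le r(y)+(y-x^\star)^T\nabla f(x^\star)\qquad\forall y\in\mathbb X,$$

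which is (2). This completes the proof when $r(x(0))<\infty$, and in particular for every real-valued regularizer.

**A start outside the domain of $r$.** The hypotheses also allow $r(x(0))=\infty$, a case the original proof does not treat. Only (13) needs checking. Choose $y(0)\in\mathbb X$ with $r(y(0))<\infty$ and set $y^+=(1-\epsilon)y+\epsilon\widehat x$. The distance $\Delta\triangleq\|y-x\|$ satisfies $\Delta^+=(1-\epsilon)\Delta$, so it is deterministic and $\sum_t\epsilon(t)\Delta(t)\le\Delta(0)$.

In (8) and in $W$, replace $U(x)$ by $f(x)+r(y)$, and use (7) at $y(t)$ instead of $x(t)$. This adds at most $\epsilon\Delta\|v+Dd\|$ to the bound (8). Since $\mathbb E\|v\|\le\sqrt C$ by (3) and induction, the added term has mean at most $\epsilon\Delta(\sqrt C+b\operatorname{diam}\mathbb X)$, which is summable. Hence (13) holds, and Steps 2 and 3 apply unchanged. $\square$
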